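# Testing Constant Width and Central Symmetry of a Convex Edge from Noisy Tomographic Data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10; 62C20; 44A12; 52A10.

*Key words and phrases.* Radon transform, support function, minimax testing, separation rate, constant width.

**Abstract.** The Radon transform of a planar image is observed in Gaussian white noise of level $\sigma$. The image is Lipschitz on each side of a convex edge whose curvature is bounded above and below. Such an edge can be recovered with accuracy $\sigma^{4/5}$, up to logarithms. We determine how far this accuracy improves when one only tests a shape hypothesis, with departures measured in the $\mathbb L_1$ norm of the support function. For central symmetry the minimax separation rate is $\sigma^{8/9}(\ln\frac1\sigma)^{-4/9}$. The condition for constant width differs essentially by one sign, yet its rate is $\sigma^{13/15}(\ln\frac1\sigma)^{-1/10}$, which is polynomially slower. The lower bound comes from sets in which small translations of opposite arcs hide which boundary points face each other.

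## 1 Introduction

This paper is about deciding from noisy line integrals whether a convex edge has a prescribed geometric property. The image $f$ jumps across the boundary of a convex set $G$ in the unit disc, and its Radon transform is observed in white noise of level $\sigma$. Let $g$ be the support function of $G$ and $u(\varphi)=(\cos\varphi,\sin\varphi)$. We study the two hypotheses
$$g(\varphi)-g(\varphi+\pi)\equiv z^Tu(\varphi)\qquad\text{and}\qquad g(\varphi)+g(\varphi+\pi)\equiv c,\tag{1}$$
with $z$ and $c$ unknown. The first says that $G$ has a center of symmetry. The second says that $G$ has constant width, so that all its projections have the same length.

Recovery of a whole image with edges in this model was studied by Candès and Donoho (2002). Goldenshluger and Spokoiny (2004) turned to the edge itself. Using the cusp of the Radon transform along the graph of $g$, they obtained upper and lower bounds of order $\sigma^{4/5}$, up to logarithms, for estimating $g$. Plugging in such an estimator tests either hypothesis at that order, and we know of no better bound. Related work treats contours in directly observed images [Gayraud and Tsybakov (2002)], symmetries of directly observed images [Bissantz, Holzmann and Pawlak (2009)], and detection of a smooth signal from Radon data [Ingster, Sapatinas and Suslina (2011)].

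How far can the order $\sigma^{4/5}$ be improved? A twice differentiable function in white noise has estimation exponent $4/5$ and testing exponent $8/9$; see Ingster and Suslina (2003). If the cusp curve behaved like a noisy copy of $g$, both hypotheses in (1) would have exponent $8/9$.

We show that this is right for symmetry and wrong for constant width, where the exponent is $13/15$. For edges with curvature bounded above and below, and for separation in $\mathbb L_1$, we find both rates up to constant factors. The difference has a geometric cause. Symmetry relates boundary points with opposite polar angles about the center, and these are easy to match. Constant width relates points with opposite normals, and the data determine the normals only roughly.

Section 2 sets up the problem and states three auxiliary lemmas. The tests are defined in Section 3 and the results are stated in Section 4. Section 5 describes the sets behind the main lower bound, and Section 6 discusses consequences and limitations. All proofs are in the Appendix.

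## 2 Problem formulation and preliminaries

Throughout,
$$L=\ln(1/\sigma),\quad \varepsilon=\sigma L^{-1/2},\quad \delta=\varepsilon^{2/5},\quad \tau=\delta^2,\quad \bar\tau=(\sigma^2L)^{2/5}=\tau L^{4/5}.$$
The noise level is small, and positive constants $c,C$ do not depend on $\sigma$ or $f$. "With high probability" means with probability tending to one, uniformly in $f$. We write $\|\cdot\|_p$ for Lebesgue norms and $\|\cdot\|_{(s)}$ for the norm of the Sobolev space $H^s$.

**The observation model.** Let $(\mathcal Rf)(s,\varphi)$ be the integral of $f$ over the line $x^Tu(\varphi)=s$. With $W$ a Wiener sheet on $[0,1]\times[0,2\pi)$, the data are
$$Y(ds,d\varphi)=(\mathcal Rf)(s,\varphi)\,ds\,d\varphi+\sigma W(ds,d\varphi).\tag{2}$$
For $f\in\mathbb L_2$ supported in the unit disc $B^2(o,1)$, Natterer (1986, Theorem II.5.1) gives
$$c\|f\|_{(-1/2)}\le\|\mathcal Rf\|_2\le C\|f\|_{(-1/2)}.\tag{3}$$
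By the Riesz representation theorem there are Gaussian statistics $X(\phi)$, linear in $\phi$, with
$$\mathbb EX(\phi)=\langle f,\phi\rangle,\qquad \operatorname{Var}X(\phi)\le C\sigma^2\|\phi\|_{(1/2)}^2.\tag{4}$$
We use (4) together with $|\langle\phi_1,\phi_2\rangle_{(1/2)}|\le\|\phi_1\|_2\|\phi_2\|_{(1)}$.

Adding and subtracting simulated noise produces any fixed number of independent copies of (2), at the cost of a constant factor in $\sigma$ [Nemirovski (2000)]. Each step below uses fresh copies.

**Functional class.** Fix $0<r<R$, $r<\bar r<1$ and $M\ge1$. Let $\mathcal G$ consist of the convex sets $G\subset B^2(o,\bar r)$ whose support function is $C^2$ and satisfies $r\le g+g''\le R$. The class $\mathcal F$ consists of the images
$$f=f_0+f_1\mathbf 1_G\quad\text{on }B^2(o,1),\qquad G\in\mathcal G,$$
where $f_0,f_1$ are unknown $M$-Lipschitz functions bounded by $M$, and $f_1\ge1/M$.

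**Properties of sets from $\mathcal G$.** Let $d(x)$ be the distance from $x$ to $\partial G$. Let $D(\varphi)=g(\varphi)+g(\varphi+\pi)$ be the width and $\bar D$ its mean. The facts below are elementary; see Schneider (1993) for background.

(i) Every boundary point is touched by a disc of radius $r$ contained in $G$. So the point $x_0$ with normal $u(\varphi_0)$ satisfies $g(\varphi)-x_0^Tu(\varphi)\ge r(1-\cos(\varphi-\varphi_0))$. For $0<s\le s'\le1$ put
$$E(\varphi,s,s')=\{x:\ d(x)\le s,\ x^Tu(\varphi)\ge g(\varphi)-s'\}.$$
If $x$ is in this set, the normal at its nearest boundary point is within $C\sqrt{s'}$ of $u(\varphi)$. Hence the set has area at most $Cs\sqrt{s'}$, and a given $x$ belongs to it only for $\varphi$ in an arc of length $C\sqrt{s'}$.

(ii) Among sets of $\mathcal G$ containing $B^2(z,r/3)$, the radial functions $\rho(\theta)=\max\{t:z+tu(\theta)\in G\}$ are bounded in $C^2$. Any two of them satisfy $\|\rho-\tilde\rho\|_\infty\le C\|g-\tilde g\|_\infty$, and hence $\|\rho'-\tilde\rho'\|_\infty\le C\|g-\tilde g\|_\infty^{1/2}$.

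(iii) The perimeter of $G$ is $\pi\bar D$ and its diameter is $\max D$. Its centroid $z_G$ satisfies $B^2(z_G,2r/3)\subset G$.

**The testing problems.** Departures from (1) are measured by
$$\Delta_{\rm s}(G)=\min_z\frac1{2\pi}\|g-g(\cdot+\pi)-z^Tu\|_1,\qquad \Delta_{\rm w}(G)=\min_c\frac1{2\pi}\|D-c\|_1 .$$
For either functional $\Delta$, the minimax risk at separation $h$ is
$$\mathrm{Risk}(\Delta,h)=\inf_{\text{tests}}\Big\{\sup_{f\in\mathcal F:\,\Delta(G)=0}\mathbb P_f(\text{reject})+\sup_{f\in\mathcal F:\,\Delta(G)\ge h}\mathbb P_f(\text{accept})\Big\}.$$
The two rates will be
$$\psi_{\rm s}=\varepsilon^{8/9}=\sigma^{8/9}L^{-4/9},\qquad \psi_{\rm w}=\sigma^{2/3}\tau^{1/4}=\sigma^{13/15}L^{-1/10}.$$

**Preliminary estimates.** As in Korostelev and Tsybakov (1993), we start from a pilot estimate and correct it with independent data.

**Lemma 1** *There is an estimator $\tilde f=\tilde f_0+\tilde f_1\mathbf 1_{\tilde G}\in\mathcal F$ such that, with high probability, $\|\tilde g-g\|_\infty\le C\bar\tau$ and $|\tilde f_i(x)-f_i(x)|\le C\sqrt{\bar\tau}$ for $i=0,1$ whenever $d(x)\le\sqrt{\bar\tau}$.*

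In all upper bounds we condition on a pilot with these properties. Radial functions are taken about a known point $z$ with $B^2(z,r/2)\subset\tilde G$, by default the centroid of $\tilde G$. Let $K$ be a smooth even probability density supported in $[-1,1]$, and $K_w=w^{-1}K(\cdot/w)$.

**Lemma 2** *For $\sigma^{2/3}\le w\le1$ there is an estimator $\hat\rho_w=K_w*(\rho+\beta)+n_w$. Here $\beta$ is nonrandom with $\|\beta\|_\infty\le\varepsilon$, and $n_w$ is a smooth centered Gaussian process. For $j=0,1,2$ and $\phi\in\mathbb L_2$,*
$$\operatorname{Var}n_w^{(j)}(\theta)\le C\varepsilon^2w^{-2j-1},\qquad \operatorname{Var}\int\phi\,n_w^{(j)}\le C\varepsilon^2w^{-2j}\|\phi\|_2^2.\tag{5}$$
*In particular $\mathbb E|\hat\rho_\delta(\theta)-\rho(\theta)|^2\le C\tau^2$, and with high probability*
$$\|\hat\rho_\delta-\rho\|_\infty\le\tau L,\qquad\|\hat\rho_\delta'\|_\infty\le C.\tag{6}$$

The effective noise level is thus $\varepsilon$ rather than $\sigma$. The same logarithm appears in the lower bound of Goldenshluger and Spokoiny (2004).

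**Lemma 3** *There are estimators $\hat c$ and $\hat z$ such that $\mathbb E|\hat c-\bar D|\le C\psi_{\rm s}$ and, with high probability, $|\hat z-z_G|\le C\psi_{\rm s}$.*

## 3 Testing procedures

**Constant width.** By (iii), $G$ has constant width exactly when no two of its points are farther apart than $\bar D$. We therefore estimate the measure of the pairs that are too far apart, looking only near the edge.

Let $\chi_0(t)=\min\{1,(2-|t|)_+\}$ and $h=\psi_{\rm w}$. For a constant $A_1$ define
$$\chi(z+tu(\theta))=\chi_0\Big(\frac{t-\hat\rho_\delta(\theta)}{A_1\tau}\Big),\qquad k(x,y)=\chi(x)\chi(y)\min\Big\{1,\Big(\frac{|x-y|-\hat c}{h}-1\Big)_+\Big\}.$$
Put $f^*=(f-\tilde f_0)/\tilde f_1$. The statistic $\tilde X(\phi)=X(\phi/\tilde f_1)-\langle\tilde f_0,\phi/\tilde f_1\rangle$ is unbiased for $\langle f^*,\phi\rangle$. From two independent copies form
$$T=(\tilde X_1\otimes\tilde X_2)(k).$$
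This means $\sum_j\tilde X_1(\phi_j)\tilde X_2(\phi_j^*)$ for a kernel $\sum_j\phi_j\otimes\phi_j^*$, and it extends to $H^1(\mathbb R^4)$ by continuity in mean square. With $m(x)=\int k(x,y)f^*(y)\,dy$, it follows from (4) that, given $k$,
$$\mathbb ET=\iint k(x,y)f^*(x)f^*(y)\,dx\,dy,\qquad \operatorname{Var}T\le C\sigma^2\|m\|_2\|m\|_{(1)}+C\sigma^4\|k\|_{(1)}^2.\tag{7}$$
Let $\tilde D$ be the width of $\tilde G$. The test rejects if
$$\|\tilde D-\hat c\|_\infty>\tau L\qquad\text{or}\qquad T>A_2h^{5/2}.\tag{8}$$

**Central symmetry.** Take $z=\hat z$ and $w=\varepsilon^{4/9}$. Let $O_1,O_2$ be independent copies of $\hat\rho_w-\hat\rho_w(\cdot+\pi)$. The test rejects if
$$S=\int_0^{2\pi}O_1O_2\,d\theta>A_3\psi_{\rm s}^2.\tag{9}$$

A step can be undefined only outside the events in Lemmas 1–3. In that case either test accepts.

## 4 Theoretical properties

**Bounds for constant width.** The first two theorems show that $\psi_{\rm w}$ is the minimax separation rate.

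**Theorem 1** *For every $\alpha\in(0,1)$ there are $A_1,A_2,C_1$ such that, for small $\sigma$, the test (8) achieves*
$$\mathrm{Risk}\Big(\Delta_{\rm w},\ C_1\sigma^{13/15}\big(\ln\tfrac1\sigma\big)^{-1/10}\Big)\le\alpha .$$

**Theorem 2** *For every $\alpha\in(0,1)$ there is $c_1>0$ such that, for small $\sigma$,*
$$\mathrm{Risk}\Big(\Delta_{\rm w},\ c_1\sigma^{13/15}\big(\ln\tfrac1\sigma\big)^{-1/10}\Big)\ge1-\alpha .$$
*This remains true if $f=\mathbf 1_G$ and the width under the null hypothesis is a known number $2\rho_0$, with $r<\rho_0<\min(R,\bar r)$.*

**Bounds for central symmetry.** Here the classical exponent holds.

**Theorem 3** *For every $\alpha\in(0,1)$ there are $A_3,C_2,c_2>0$ such that, for small $\sigma$,*
$$\mathrm{Risk}(\Delta_{\rm s},C_2\psi_{\rm s})\le\alpha,\qquad\mathrm{Risk}(\Delta_{\rm s},c_2\psi_{\rm s})\ge1-\alpha .$$
*The upper bound is achieved by the test (9).*

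## 5 The least favorable sets

Fix $\rho_0$ as in Theorem 2, and let $G_\gamma$ have support function $\rho_0(1+\gamma)$. There is $c_0\in(0,1/2]$ such that $G_\gamma\in\mathcal G$ whenever $\|\gamma''\|_\infty\le c_0$ and $\|\gamma\|_\infty=O(\tau)$. Let $h$ be a small multiple of $\psi_{\rm w}$, and put
$$w=\sqrt h,\qquad\eta=w/\delta .$$
Up to logarithms, $\eta$ is of order $\sigma^{1/30}$. We build $\gamma$ on the two scales $\delta$ and $w$.

**The coarse scale.** Take smooth cutoffs $\chi_1,\chi_2$, equal to one on $[-2,2]$ and $[-4,4]$ and supported in $(-3,3)$ and $(-5,5)$ respectively. For $\xi=(a,b)$ let
$$\gamma_\xi(\varphi)=\tau a\,\chi_2(\varphi/\delta)+\delta b\,\varphi\,\chi_1(\varphi/\delta).$$
We draw $\xi$ from a fixed smooth density $\mu$ supported in a small neighborhood of zero.

**The fine scale.** Fix a smooth even $p\not\equiv0$, supported in $(-\frac12,\frac12)$, with $\|p''\|_\infty\le c_0/2$ and
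$$\int p=\frac12\int(p')^2.\tag{10}$$
To obtain one, take $p=tp_1+sp_2$ with $\int p_1=0$, $\int p_2=1$ and $t$ small, and solve (10) for $s=O(t^2)$. Put $p_q(\varphi)=h\,p((\varphi-q)/w)$. The centers $q$ run over the points in $[-\delta,\delta]$ of a uniformly shifted copy of the lattice $w\mathbb Z$.

**Blocks.** Given bits $\omega_q^\pm\in\{0,1\}$, a block is the perturbation
$$\gamma(\varphi)=\gamma_\xi(\varphi)+\sum_q\omega_q^+p_q(\varphi),\qquad\gamma(\varphi+\pi)=-\gamma_\xi(\varphi)-\sum_q\omega_q^-p_q(\varphi),\qquad|\varphi|\le5\delta.\tag{11}$$
Fix a smooth $\kappa\not\equiv0$ supported in $[-1,1]$ with $0\le\kappa\le1/2$. The bits $\omega_q^+$ are independent and fair. Under the null prior $\omega_q^-=\omega_q^+$. Under the alternative prior, $\omega_q^-$ is obtained by flipping $\omega_q^+$ with probability $\kappa_q=\kappa(q/\delta)$, independently over $q$.

We place independent blocks at the angles $10\delta j\in[0,1]$, $j\in\mathbb Z$. Each block is switched off with probability $1/2$.

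On a block the width is $D=2\rho_0+\rho_0\sum_q(\omega_q^+-\omega_q^-)p_q$. So the null prior produces sets of constant width exactly. Under the alternative at least $c/w$ bits are flipped with high probability. Since $D=2\rho_0$ on more than half of the circle, this gives
$$\Delta_{\rm w}(G_\gamma)\ge ch.\tag{12}$$

A heuristic count explains the rate. The priors differ only in the correlation between opposite bumps. For $\xi=0$ their divergence would be about $w^{-1}(w^5/\sigma^2)^2$, up to logarithms, which gives the exponent $8/9$. The parameter $\xi$ essentially translates both arcs by one vector, of order $\delta$ along the edge and $\tau$ across it. Two independent translations put a pair of bumps in the same place with probability about $(w/\delta)(h/\tau)=\eta^3$. This factor reduces the divergence to $h^6/(\sigma^4\tau^{3/2})=(h/\psi_{\rm w})^6$. Unknown shifts cause a loss of a similar kind in multireference alignment [Perry et al. (2019)].

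## 6 Concluding remarks

1. Suppose $g$ itself were observed in white noise of level $\varepsilon'$. The statistic (9), applied to $D-\bar D$, would test constant width at rate $(\varepsilon')^{8/9}$. The priors in the proof of Theorem 3 show that symmetry could not be tested faster. In view of Theorems 2 and 3, no choice of $\varepsilon'$ makes that experiment asymptotically equivalent to (2) over $\{\mathbf 1_G:G\in\mathcal G\}$.

2. Any estimator of $\Delta_{\rm w}(G)$ yields a test. By Theorem 2, the mean absolute deviation of the width cannot be estimated at a rate faster than $\psi_{\rm w}$.

3. The choice of $\mathbb L_1$ matters in Theorem 1. The statistic $T$ sees only the positive part of $D-\bar D$, and this controls the negative part only in $\mathbb L_1$. We do not determine the rate in other norms or in higher dimensions.

4. The tests use the constants of the class, and the pilot is found by a search over $\mathcal F$. We make no claim about adaptivity or computational cost.

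## Appendix

### Proof of Lemma 1

Put $t=C_0\bar\tau$. Consider thin rectangles of size $t\times\sqrt t$ and squares of side $\sqrt t$ in the unit disc, with centers and orientations on grids of step $\sigma^2$. To each such $Q$ attach a probability density $\phi_Q$, the affine image of a fixed smooth density supported in the unit square.

By (4), the standard deviation of $X(\phi_Q)$ is at most $C\sigma t^{-5/4}$ for thin rectangles and $C\sigma t^{-3/4}$ for squares. There are $O(\sigma^{-6})$ sets $Q$, and $\sigma\sqrt L=\bar\tau^{5/4}$. So for large $C_0$, with high probability, all errors are at most $\vartheta=1/(20M)$ and $\vartheta\sqrt t$ respectively.

Let $\tilde f$ be the first element of a fixed countable dense subset of $\mathcal F$ that fits all the statistics within twice these tolerances. The $\phi_Q$-averages of $f$ and $\tilde f$ then differ by at most $3\vartheta$ and $3\vartheta\sqrt t$ respectively.

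Suppose $g(\varphi)-\tilde g(\varphi)\ge Ct$ with $C$ large. By (i), some thin rectangle lies in $G\setminus\tilde G$ and another lies beyond the supporting line of $G$, both within $O(\sqrt t)$ of the contact point. The two averages of $f$ differ by at least $1/M-O(\sqrt t)$, and those of $\tilde f$ by $O(\sqrt t)$. This contradicts $6\vartheta<1/M$. Exchanging $G$ and $\tilde G$ gives $\|g-\tilde g\|_\infty\le Ct$.

Finally, let $d(x)\le\sqrt{\bar\tau}$. Within $O(\sqrt t)$ of $x$ there is a square outside both sets and a square inside both. With the Lipschitz condition, the first bounds $|f_0-\tilde f_0|(x)$ by $C\sqrt t$, and the second does the same for $f_0+f_1$. ∎

### Proof of Lemma 2

Let $t_i=2^i\sigma^{3/4}$ for $1\le i\le n$, where $n\asymp L$ is the largest index with $t_n\le\sigma^{2/3}$. For periodic $\phi\in C^1$ define
$$\Psi_i(z+tu(\theta))=\frac{\phi(\theta)\,\chi_0((t-\tilde\rho(\theta))/t_i)}{t\,\tilde f_1(z+tu(\theta))},\qquad Z(\phi)=\int\tilde\rho\,\phi+\frac1n\sum_i\big\{X(\Psi_i)-\langle\tilde f,\Psi_i\rangle\big\}.$$
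On the support of $\Psi_i$ we have $(f-\tilde f)/\tilde f_1=\mathbf 1_G-\mathbf 1_{\tilde G}+O(\sqrt{\bar\tau})$. The cutoff equals one on $G\triangle\tilde G$. Integration in polar coordinates gives $\mathbb EZ(\phi)=\int(\rho+\beta)\phi$, where $|\beta|\le C\sigma^{2/3}\sqrt{\bar\tau}\le\varepsilon$.

Let $N^2=\|\phi\|_2^2+\sigma^{4/3}\|\phi'\|_2^2$. Then $\|\Psi_i\|_2\le Ct_i^{1/2}N$ and $\|\Psi_i\|_{(1)}\le Ct_i^{-1/2}N$. Hence $|\langle\Psi_i,\Psi_j\rangle_{(1/2)}|\le C2^{-|i-j|/2}N^2$, and (4) yields
$$\operatorname{Var}Z(\phi)\le C\sigma^2N^2/n\le C\varepsilon^2N^2 .$$
Set $\hat\rho_w(\theta)=Z(K_w(\theta-\cdot))$. The first bound in (5) is immediate, and the second follows from Young's inequality. The pointwise risk bound follows because $\|K_w*\rho-\rho\|_\infty\le Cw^2$.

For (6), note that $\mathbb E\|n_\delta'\|_\infty^2\le C\,\mathbb E(\|n_\delta'\|_2^2+\|n_\delta'\|_2\|n_\delta''\|_2)\le C\delta$. So $\|n_\delta'\|_\infty\le1$ with high probability. A Gaussian union bound on a grid of step $\tau$ then gives $\|n_\delta\|_\infty\le C\tau\sqrt L$. ∎

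### Proof of Lemma 3

We use a quadratic correction in the manner of Bickel and Ritov (1988). The perimeter is $P(\rho)=\int(\rho^2+\rho'^2)^{1/2}$. Let $w=\varepsilon^{4/9}$ and $\rho_w=K_w*\rho$, so that $\|\rho_w-\rho\|_\infty\le Cw^2$ and $\|\rho_w'-\rho'\|_\infty\le Cw$. Expanding about $\rho$ and integrating the linear term by parts gives $|P(\rho_w)-P(\rho)|\le Cw^2$.

Next let $v=\rho_w-\tilde\rho$. By (ii), $|v|+|v'|\le C\sqrt{\bar\tau}$. The same expansion about $\tilde\rho$ gives
$$P(\rho_w)=P(\tilde\rho)+\int a\,v+\int(v,v')\,B\,(v,v')^T+O(\bar\tau^{3/2}),$$
where the function $a$ and the matrix function $B$ are known and bounded. Define $\pi\hat c$ by dropping the remainder and substituting $\hat\rho_w-\tilde\rho$ for $v$, with independent copies in the two factors of the quadratic term.

By (5), the terms caused by $\beta$ and the terms linear in the noise have root mean square at most $C\varepsilon\sqrt{\bar\tau}/w=o(w^2)$. For the product of the two noises, condition on one copy and apply both bounds in (5). Its variance is at most $C\varepsilon^2w^{-2}\cdot\varepsilon^2w^{-3}=Cw^4$. Since $w^2=\psi_{\rm s}$ and $\bar\tau^{3/2}=o(w^2)$, the first claim follows.

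The centroid is $z+\frac13\int\rho^3u\big/\frac12\int\rho^2$. Linearize both integrals about $\tilde\rho$, with error $O(\bar\tau^2)$, and substitute $\hat\rho_w$. Each then has bias $O(w^2)$ and standard deviation $O(\varepsilon)=o(w^2)$. ∎

### Proof of Theorem 1

Since $\psi_{\rm s}=o(h)$, we may condition on $\hat c$ and assume $|\hat c-\bar D|\le h$. Under the null hypothesis the first inequality in (8) then fails. Under the alternative we are done if it holds. So assume that it fails, and put
$$e(\varphi)=(D(\varphi)-\hat c)_+,\qquad I=\|e\|_1,\qquad s_0=2\tau L .$$
Then $e\le s_0$. On the event $\Omega$ in (6), $\chi$ is supported in $\{d\le s_0\}$.

If $d(x),d(y)\le s$ and $x-y=\ell u(\varphi)$ with $\ell\ge\hat c$, then $x^Tu(\varphi)\ge\hat c-g(\varphi+\pi)-s$. Therefore
$$x\in E(\varphi,s,s+e(\varphi)),\qquad \ell\le\hat c+e(\varphi)+2s.\tag{13}$$

*The error of $T$.* Let $J=\iint_{G\times G}k$. In this step constants may depend on $A_1$, and we work on $\Omega$.

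By (13) and (i), for fixed $x$ the support of $k(x,\cdot)$ lies in a polar rectangle about $x$ of radial size $Cs_0$ and angular size $C\sqrt{s_0}$. Thus the support of $k$ has measure at most $Cs_0^{5/2}$. Since $f^*=\mathbf 1_G+O(\sqrt{\bar\tau})$ on the support of $\chi$, the mean in (7) differs from $J$ by at most $C\sqrt{\bar\tau}s_0^{5/2}=o(h^{5/2})$.

We have $|\nabla k|\le C/h$ where $h\le|x-y|-\hat c\le2h$, and $|\nabla k|\le C/\tau$ elsewhere. Hence $|m|\le Cs_0^{3/2}$ and $|\nabla m|\le CL\sqrt{s_0}$, and $m$ is supported on a set of area $Cs_0$. The first variance term in (7) is at most $C\sigma^2Ls_0^3$. This is $o(h^5)$ because $22/5>13/3$.

For the second term, $\|k\|_{(1)}^2\le Ch^{-2}V+C\tau^{-2}s_0^{5/2}$, where
$$V=\big|\{(x,y):\ \chi(x)\chi(y)\ne0,\ h\le|x-y|-\hat c\le2h\}\big|.$$
By (13) and (i), the pairs in this range of distances with $d(x),d(y)\le s$ have measure at most
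$$Chs\int(s+e)^{1/2}d\varphi\le Chs(s+I)^{1/2}.$$
Lemma 2 and Chebyshev's inequality give $\mathbb P(\chi(x)\ne0)\le C\tau^2/d(x)^2$. Summing over the levels $s=2^j\tau$ of $\max\{d(x),d(y)\}$, we get $\mathbb E[V;\Omega]\le Ch\tau(\tau+I)^{1/2}$. Now use $\sigma^4\tau^{3/2}=h^6$ and $\tau^{-2}s_0^{5/2}=o(\tau^{3/2}/h)$ to conclude that
$$\mathbb E[(T-J)^2;\Omega]\le Ch^5(1+I/h).\tag{14}$$

*The null hypothesis.* The diameter of $G$ is $\bar D\le\hat c+h$, so $J=0$ and $I\le2\pi h$. By (14), the rejection probability is at most $C/A_2^2+o(1)$.

*The alternative.* Since $D-\bar D$ has mean zero, $I\ge\pi\Delta_{\rm w}(G)-2\pi h$. Let
$$\mathcal S=\{(x,y)\in G\times G:\ d(x),d(y)\le\tau,\ |x-y|\ge\hat c+2h\}.$$
Take $2h\le s\le\tau$ and $\varphi$ with $e(\varphi)\ge3s$. The caps of $G$ of depth $s$ in the directions $\pm u(\varphi)$ have area at least $cs^{3/2}$, and their product lies in $\mathcal S$. By (i), a given pair lies in such a product only for $\varphi$ in an arc of length $C\sqrt s$. Thus $|\mathcal S|\ge cs^{5/2}|\{e\ge3s\}|$, and
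$$I=3\int_0^{s_0}|\{e\ge3s\}|\,ds\le12\pi h+C|\mathcal S|\big(h^{-3/2}+s_0\tau^{-5/2}\big)\le12\pi h+C|\mathcal S|h^{-3/2}.$$
For large $C_1$ this gives $|\mathcal S|\ge ch^{3/2}I$.

By Lemma 2, each fixed pair in $\mathcal S$ has $k=1$ with probability at least $1-C/A_1^2$. By Markov's inequality, $J\ge|\mathcal S|/2\ge ch^{5/2}(I/h)$ with probability at least $1-C/A_1^2$. Choose $A_1$, then $A_2$, then $C_1$ large. The theorem follows from (14) and Chebyshev's inequality. ∎

### Proof of Theorem 2

By (12), it suffices to make the mixtures generated by the two priors of Section 5 close in total variation. We bound their $\chi^2$ divergence, following the general scheme of Ingster and Suslina (2003).

*Step 1: a more informative experiment.* Write the radial function of $G_\gamma$ about $o$ as $\rho_0(1+v^*)$. Then $1+v^*(\theta)$ is the minimum of $(1+\gamma(\varphi))/\cos(\varphi-\theta)$ over $|\varphi-\theta|<\pi/2$. Only $|\varphi-\theta|\le C\delta$ matters, so
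$$v^*=\mathcal M\gamma+O(\tau^2),\qquad\mathcal M\gamma(\theta):=\min_\varphi\{\gamma(\varphi)+(\theta-\varphi)^2/2\}.$$
The map $\varphi\mapsto\varphi+\gamma'(\varphi)$ is an increasing diffeomorphism, and
$$\mathcal M\gamma(\varphi+\gamma'(\varphi))=\gamma(\varphi)+\gamma'(\varphi)^2/2.\tag{15}$$
In particular $\mathcal M$ acts separately on each block.

Let $\mathbb H$ be the real Hilbert space of functions $F(\theta,\zeta)$, $|\zeta|\le\sigma^{-2}$, with $F(\theta,-\zeta)=\overline{F(\theta,\zeta)}$ and
$$\|F\|^2=\frac{C_*}{\sigma^2}\iint|F|^2\,\frac{d\theta\,d\zeta}{1+|\zeta|}.$$
Here $C_*$ is a large constant. Note that
$$|F(\theta,\zeta)|\le H(\theta)\quad\Longrightarrow\quad\|F\|\le C\|H\|_2/\varepsilon.\tag{16}$$
Put $F[v]=(e^{i\zeta v(\theta)}-1)/(i\zeta)$. We claim that, up to $o(1)$ in total variation, the data (2) with $f=\mathbf 1_{G_\gamma}$ can be simulated from an observation of $F[\mathcal M\gamma]$ in standard Gaussian noise on $\mathbb H$.

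Write $f^\circ(\theta,s)=f(\rho_0(1+s)u(\theta))$. After multiplication by the Jacobian and a smooth cutoff near $s=0$, the map $\phi\mapsto\phi^\circ$ is bounded from $H^j(\mathbb R^2)$ to $\mathbb L_2(d\theta;H^j(ds))$ for $j=0,1$. By interpolation it is bounded for $j=1/2$. Duality and (3) give, for $f$ supported near the circle of radius $\rho_0$,
$$\|\mathcal Rf\|_2^2\le C\int_0^{2\pi}\!\!\int_{\mathbb R}\Big|\int e^{i\zeta s}f^\circ(\theta,s)\,ds\Big|^2\frac{d\zeta\,d\theta}{1+|\zeta|}.$$
For $f=\mathbf 1_{G_\gamma}-\mathbf 1_{G_0}$ the inner integral is $F[v^*]$. So $\mathcal Rf/\sigma$ is the image of $F[v^*]$, with all $\zeta$ allowed, under a fixed linear contraction. Applying this contraction and adding independent Gaussian noise reproduces the data. Removing the frequencies $|\zeta|>\sigma^{-2}$ changes the mean by $O(\sigma)$ in norm. By (16), replacing $v^*$ by $\mathcal M\gamma$ changes it by $O(\tau^2/\varepsilon)=o(1)$. This proves the claim.

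In the new experiment the blocks are independent. Steps 2–5 concern a single block.

*Step 2: the signal in a block.* Label the two arcs in (11) by $\pm$, and measure angles on each from its center. Let $U^\pm=\mathcal M(\pm p)$. These functions are even and supported in $(-\frac12,\frac12)$. By (15) and (10),
$$\int U^+=\int\Big(p+\frac{p'^2}2\Big)(1+p'')=\int p-\frac12\int p'^2=0.\tag{17}$$
The function $\gamma_\xi$ is affine near the bumps. Completing the square shows that on the arc $\pm$,
$$\mathcal M\gamma(\theta)=\mathcal M(\pm\gamma_\xi)(\theta)+h\sum_q\omega_q^\pm U^\pm\Big(\frac{\theta\mp\delta b-q}{w}\Big).$$
On the supports of the summands the first term equals $l^\pm(\theta)=\pm(\tau a+\delta b\theta)-\tau b^2/2$.

Hence $F[\mathcal M\gamma]=F_\xi+\sum_q(\omega_q^+f_q^++\omega_q^-f_q^-)$. Here $F_\xi$ is the signal with all bits zero, and
$$f_q^\pm(\theta,\zeta)=h\,e^{i\zeta l^\pm(\theta)}\,\Theta^\pm\Big(\frac{\theta\mp\delta b-q}{w},h\zeta\Big),\qquad\Theta^\pm(t,\alpha)=\frac{e^{i\alpha U^\pm(t)}-1}{i\alpha}.\tag{18}$$
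Given $\xi$ and the lattice, the $f_q^\pm$ have disjoint supports. By (16), $\|F_\xi\|\le C$ and $\|f_q^\pm\|^2\le C\eta^5$.

We let the statistician observe $F_\xi$ and the sum over $q$ separately, in independent noises, with $C_*$ doubled. Adding the two observations recovers the previous one.

*Step 3: the leading term of the likelihood.* Let $\mathcal E(F)=\exp(\langle F,\mathsf Y\rangle-\|F\|^2/2)$ be the likelihood ratio of an observation $\mathsf Y$ with mean $F$ against pure noise. Norms of random variables are $\mathbb L_2$ norms under pure noise. Let $\Lambda_0,\Lambda_1$ be the likelihood ratios of the two mixtures for the block. The block is off with probability $1/2$, so $\Lambda_0\ge1/2$. Its $\chi^2$ divergence is therefore at most $2\|\Lambda_1-\Lambda_0\|^2$.

Fix $\xi$ and the lattice, and put $e_q^\pm=\mathcal E(f_q^\pm)-1$. The pair of bumps at $q$ contributes the factor $1+m_q$ under the null and $1+m_q+t_q$ under the alternative, where
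$$m_q=\tfrac12(e_q^++e_q^-+e_q^+e_q^-),\qquad t_q=-\tfrac12\kappa_qe_q^+e_q^-.\tag{19}$$
The pairs $(m_q,t_q)$ are centered and independent, with $\|m_q\|^2\le C\eta^5$ and $\|t_q\|^2\le C\eta^{10}$.

Expand $\prod(1+m_q+t_q)-\prod(1+m_q)$ over subsets of the $O(1/\eta)$ centers. Terms from different subsets are orthogonal, and a subset of size $j$ contributes squared norm at most $j^2(C\eta^5)^{j+1}$. So the subsets of size at least two contribute $O(\eta^{13})$ in total. In $\sum t_q$, replacing $e_q^\pm$ by $\langle f_q^\pm,\mathsf Y\rangle$ causes an error of squared norm $O(\eta^{14})$.

Now multiply by the independent factor $\mathcal E(F_\xi)$ and average over $\xi$ and the lattice shift. The two arcs carry independent noises, so $f^+\otimes f^-\mapsto\langle f^+,\mathsf Y\rangle\langle f^-,\mathsf Y\rangle$ is an isometry. With $\Phi(\xi)=\mu(\xi)\mathcal E(F_\xi)$ we obtain
$$\|\Lambda_1-\Lambda_0\|^2\le C\|\mathcal T\|^2+C\eta^{13},\qquad\mathcal T=\iint\Phi(\xi)\otimes f_q^+\otimes f_q^-\;\kappa(q/\delta)\,\frac{dq}{w}\,d\xi.\tag{20}$$

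*Step 4: regularity of $\Phi$.* Let $\hat\Phi(\nu,\lambda)=\iint e^{i(\nu a+\lambda b)}\Phi(a,b)\,da\,db$. We show that
$$\iint(1+\nu^2+\lambda^2)\|\hat\Phi\|^2d\nu\,d\lambda\le C,\qquad\int(1+\lambda^4)\|\hat\Phi(\nu,\lambda)\|^2d\lambda\le C(1+\nu^2).\tag{21}$$

The map $\mathcal E:\mathbb H\to\mathbb L_2$ is smooth, with derivatives bounded on bounded sets. By scaling, $v=\mathcal M(\pm\gamma_\xi)$ is $\tau$ times a fixed smooth function of $(\theta/\delta,\xi)$, and it vanishes for $|\theta|\ge5\delta$. Thus $\partial_\xi F_\xi=e^{i\zeta v}\partial_\xi v$ is bounded in $\mathbb H$ by (16). So $\Phi$ and $\nabla\Phi$ are bounded and compactly supported, and Plancherel's identity gives the first inequality.

Next, with subscripts denoting derivatives,
$$\partial_b^2F_\xi=v_{bb}e^{i\zeta v}+i\zeta v_b^2e^{i\zeta v}.$$
The first term is bounded in $\mathbb H$. The second vanishes unless $|\theta|<3\delta$. On that interval $v$ is $\pm\tau a$ plus a function of $(\theta,b)$, by the choice of $\chi_1$ and $\chi_2$. Hence the second term equals $\partial_a\Xi$, where $\Xi=\pm\tau^{-1}v_b^2e^{i\zeta v}$ is bounded in $\mathbb H$ by (16).

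The product rule now gives $\partial_b^2\Phi=\Phi_1+\partial_a\Phi_2$, where $\Phi_2=\mu\,\mathcal E'(F_\xi)\Xi$ and both $\Phi_1,\Phi_2$ are bounded and compactly supported. Integration by parts in $a$ and Plancherel's identity in $b$ give the second inequality.

*Step 5: the norm of $\mathcal T$.* Evaluate $\mathcal T$ at $(\theta_1,\zeta_1)$ on the arc $+$ and $(\theta_2,\zeta_2)$ on the arc $-$. Put
$$s=\frac{\theta_1+\theta_2}{2\delta},\quad b_0=\frac{\theta_1-\theta_2}{2\delta},\quad\nu=\tau(\zeta_1-\zeta_2),\quad\alpha_j=h\zeta_j,$$
and substitute $q=\delta s-wt$ and $b=b_0-\eta y$. The first arguments of $\Theta^\pm$ in (18) become $t\pm y$. The phase becomes
$$\zeta_1l^+(\theta_1)+\zeta_2l^-(\theta_2)=\nu(a+sb)-(\alpha_1+\alpha_2)y^2/2+(\zeta_1+\zeta_2)\tau b_0^2/2 .$$
So $\mathcal T$ vanishes unless $|s|\le2$. Up to a factor of modulus one it equals
$$h^2\eta\int\Gamma(y)\Big[\int e^{i\nu(a+sb)}\Phi(a,b)\,da\Big]_{b=b_0-\eta y}dy,$$
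where
$$\Gamma(y)=e^{-i(\alpha_1+\alpha_2)y^2/2}\int\Theta^+(t+y,\alpha_1)\,\Theta^-(t-y,\alpha_2)\,\kappa(s-\eta t)\,dt .$$
This is a convolution in $b_0$, and therefore
$$\int\|\mathcal T(\theta_1,\zeta_1,\theta_2,\zeta_2)\|^2db_0=\frac{h^4\eta^2}{2\pi}\int\|\hat\Phi(\nu,\lambda)\|^2\,\big|\hat\Gamma(\eta(\lambda-s\nu))\big|^2d\lambda.\tag{22}$$

The integrand defining $\hat\Gamma$ is bounded and supported in $|t|,|y|\le\frac12$. It differs from its value at $\alpha_1=\alpha_2=0$ by $O(|\alpha_1|+|\alpha_2|)$. The function $U^+(t+y)U^-(t-y)$ is even in $(t,y)$ and has integral zero by (17), so it annihilates affine functions. Expanding $e^{i\eta\lambda y}\kappa(s-\eta t)$ to first order gives
$$|\hat\Gamma(\eta\lambda)|\le C\min\{1,\ |\alpha_1|+|\alpha_2|+\eta^2(1+|\lambda|)^2\}.$$
Also $|\alpha_1|+|\alpha_2|\le2|\alpha_1\alpha_2|^{1/2}+\eta^2|\nu|$. The last factor in (22) is thus at most
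$$C\min\{1,h^2|\zeta_1\zeta_2|\}+CB(\nu,\lambda),\qquad B(\nu,\lambda):=\min\{1,\eta^4(1+|\nu|+|\lambda|)^4\}.$$

We have $d\theta_1d\theta_2=2\delta^2ds\,db_0$ and $d\zeta_1d\zeta_2=\tau^{-1}d\zeta_1d\nu$. For fixed $\nu$, integrating over $|\zeta_1|,|\zeta_2|\le\sigma^{-2}$ gives
$$\frac1\tau\int\frac{\min\{1,h^2|\zeta_1\zeta_2|\}\,d\zeta_1}{(1+|\zeta_1|)(1+|\zeta_2|)}\le\frac2\tau\int\min\{h^2,\zeta^{-2}\}\,d\zeta\le C\eta^2,$$
$$\frac1\tau\int\frac{d\zeta_1}{(1+|\zeta_1|)(1+|\zeta_2|)}\le\frac{CL}{\tau+|\nu|}.$$
Consequently
$$\|\mathcal T\|^2\le\frac{C\delta^2h^4\eta^2}{\sigma^4}\iint\|\hat\Phi(\nu,\lambda)\|^2\Big\{\eta^2+\frac{L\,B(\nu,\lambda)}{\tau+|\nu|}\Big\}d\nu\,d\lambda .$$

By (21), the first term in braces contributes $O(\eta^2)$. For the second term on $|\nu|>L$, use $B\le\eta^2(1+|\nu|+|\lambda|)^2$ and the first inequality in (21); this also gives $O(\eta^2)$. On $|\nu|\le L$ the second inequality in (21) gives
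$$CL\cdot\eta^4L^4\int_{|\nu|\le L}\frac{d\nu}{\tau+|\nu|}\le CL^6\eta^4=o(\eta^2).$$
Hence $\|\mathcal T\|^2\le C\delta^2h^4\eta^4/\sigma^4=C\eta^{12}L^{-2}$.

*Step 6: conclusion.* The remainder $\eta^{13}$ in (20) is of smaller order. There are $O(1/\delta)$ independent blocks, and $\eta^{12}/(\delta L^2)=(h/\psi_{\rm w})^6$. The $\chi^2$ divergence of the full mixtures is therefore at most
$$\exp\{C(h/\psi_{\rm w})^6\}-1 .$$
This is arbitrarily small when $h$ is a small enough multiple of $\psi_{\rm w}$. Together with (12) and Step 1, this proves the theorem. ∎

### Proof of Theorem 3

*Upper bound.* Condition on $\hat z$ with $|\hat z-z_G|\le C\psi_{\rm s}$. By (iii) it is an admissible origin. Put $O=\rho-\rho(\cdot+\pi)$ and $\bar O=\mathbb EO_1$. Lemma 2 gives $\|\bar O-O\|_\infty\le C\psi_{\rm s}$, and
$$\mathbb ES=\|\bar O\|_2^2,\qquad\operatorname{Var}S\le C\big(\varepsilon^2\|\bar O\|_2^2+\varepsilon^4/w\big)\le C\big(\psi_{\rm s}^2\|\bar O\|_2^2+\psi_{\rm s}^4\big).$$

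If $G$ is symmetric, its reflection in $\hat z$ is its translate by $2(\hat z-z_G)$. Hence $\|O\|_\infty\le C\psi_{\rm s}$.

For general $G$, take support functions about $\hat z$, and let $\theta(\varphi)$ be the polar angle of the boundary point with normal $u(\varphi)$. Then $g(\varphi)=\rho(\theta)\cos(\theta-\varphi)$ and $g(\varphi+\pi)\ge\rho(\theta+\pi)\cos(\theta-\varphi)$. Thus
$$g(\varphi)-g(\varphi+\pi)\le|O(\theta(\varphi))| .$$
The left side has mean zero, and $d\varphi\le C\,d\theta$ because the curvature is bounded. It follows that $\Delta_{\rm s}(G)\le C\|O\|_2$. Chebyshev's inequality finishes the argument, with $A_3$ and then $C_2$ chosen large.

*Lower bound.* Let $h=w^2$ now be a small multiple of $\psi_{\rm s}$, and let $\eta=w/\delta$. Take
$$\gamma=\sum_{q\in w\mathbb Z\cap[0,1]}\big\{\omega_q^+p_q+\omega_q^-p_q(\cdot-\pi)\big\}.$$
Under the null prior $\omega_q^+=\omega_q^-$ are fair bits, independent over $q$, and $G_\gamma$ is symmetric. Under the alternative all bits are independent and fair.

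The function $g-g(\cdot+\pi)$ vanishes on an arc of fixed length. So subtracting $z^Tu$ reduces its $\mathbb L_1$ norm by at most a constant factor. Hence $\Delta_{\rm s}(G_\gamma)\ge ch$ with high probability under the alternative.

Apply Step 1 of the preceding proof, and then (19) with $\xi=0$ and $\kappa_q=1/2$. Since $1+m_q\ge1/2$, each pair of bumps has $\chi^2$ divergence at most $2\|t_q\|^2\le C\eta^{10}$. There are $O(1/w)$ independent pairs, and $\eta^{10}/w=(h/\psi_{\rm s})^{9/2}$. The total divergence is therefore small when $h/\psi_{\rm s}$ is small. ∎
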